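# Thermodynamic Linear Algebra with Polylogarithmic Dependence on the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic oscillators in a heat bath can solve dense positive definite problems of dimension $d$, but the known running times grow as $\varepsilon^{-2}$ in the error and polynomially in the condition number $\kappa$. We show that these costs depend on how the matrix is encoded. We use $2d$ overdamped oscillators with bounded stiffness and $O(k_BT)$ of energy per oscillator, together with a sequential digital controller whose time is counted. As in earlier work, we assume Langevin dynamics and instantaneous switching between stored potentials. With high probability, we obtain the inverse, the log-determinant and the solution of a Lyapunov equation in total time $d^2\,\mathrm{polylog}(d\kappa/\varepsilon)$. After a compilation of that cost, a linear system takes time $(d+\sqrt{d\kappa})\,\mathrm{polylog}(d\kappa/\varepsilon)$.

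We also find the optimal time for protocols in which the matrix enters only as the restoring force and only the trajectory is observed. At the same energy, for large $d$, small $\varepsilon$ and $\kappa\ge3$, it is $\Theta(\kappa\varepsilon^{-2})$ for linear systems (relative residual). It is $\Theta(d\kappa\varepsilon^{-2})$ for inverses and Lyapunov equations (relative Frobenius error) and for log-determinants (additive error).

## I. Introduction

Linear systems, inverses and determinants of dense matrices dominate the cost of many computations in statistics, control and learning. A physical network with $d^2$ couplings evaluates all its interactions at once, which makes it a candidate for speeding up these tasks. Its readings are noisy, however, and suppressing the noise can consume the time that was saved.

Aifer et al. [1] quantified this balance for oscillators in contact with a heat bath. They load a matrix $A$ into the couplings and read the answer from the mean, the covariance or the free energy of the resulting Gaussian state. Their running times, listed in Table I, are polynomial in $\kappa$ and $1/\varepsilon$. They ask whether these algorithms are optimal and whether smaller energy-time products are possible.

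Later work shortens the initial relaxation by digital preprocessing [2], accelerates the dynamics by scaling up forces and noise [3], and bounds the dissipation needed to prepare the equilibrium state [4]. To our knowledge, the bounds of Ref. [1] remain the best stated for these problems at fixed stiffness and temperature.

Here we reduce the dependence on $1/\varepsilon$ to polylogarithmic for all four problems of Ref. [1], and we do the same for the dependence on $\kappa$ within total time nearly quadratic in $d$. The main step shows that the noisy device can multiply a stored matrix by a vector *exactly* in nearly linear time, at thermal energy. We also prove matching upper and lower bounds for protocols that use $A$ only as the restoring force. These answer the optimality question for that class, and they show that our improvement is impossible within it.

The closest earlier result is due to Valiant [5], who multiplies integer matrices physically in nearly quadratic time by splitting them into binary digits and rounding the outputs. In his model a measurement of accuracy $\epsilon$ costs $\log(1/\epsilon)$. Under thermal noise it costs $\epsilon^{-2}$, and the straightforward digit-by-digit method then loses its speedup. We recover the speedup with a random mask, a device borrowed from self-correcting programs [6], whose role here is to make spectral norms small.

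Digit splitting and iterative refinement are established in analog computing [7, 8], as is analog preconditioning [9]. We also use the accelerated proximal point method [10] and classical doubling iterations [11, 12]. Our lower bounds follow the change-of-measure method familiar from linear system identification [13, 14].

## II. Results

### A. Algorithmic Scaling

We set the damping constant and $k_BT$ to one. The device has $n\le 2d$ active oscillators in the potential $\frac12x^\top Kx-f^\top x$ and obeys

$$dx=-(Kx-f)\,dt+\sqrt2\,dW. \tag{1}$$

A *run* $(K,f,\tau)$ starts from $x(0)\sim\mathcal N(0,I)$ and lasts for time $2\tau$. Its *reading* is a rounded value of

$$\bar x=\frac1\tau\int_\tau^{2\tau}x(t)\,dt .$$

A larger $K$ speeds up the clock and a larger $f$ overwhelms the noise, so both must be limited. We call a run *admissible* if

$$0\prec K\preceq 2I,\qquad f^\top K^{-1}f\le 24d .$$

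Its mean elastic energy is then $O(d)$, the same order as in undriven equilibrium (Lemma 1).

The inputs are a symmetric $d\times d$ matrix with $\kappa^{-1}I\preceq A\preceq I$, where $\kappa\ge2$ is known, a vector $b$ with $\|b\|\le1$, and a matrix $R$ with $0\preceq R\preceq I$. The Lyapunov equation is $A\Sigma+\Sigma A=2R$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For $\varepsilon,\eta\in(0,\frac12]$, put $L=\log_2(d\kappa/\varepsilon\eta)$. The notation $\tilde O$ hides a fixed power of $L$.

**Theorem 1.** *Assume the model of Section IV C, and let the input entries have $O(L)$ binary digits. Count time as device time plus sequential bit operations. There are protocols that, with probability at least $1-\eta$, use only admissible runs and achieve the following.*

*(a) After a compilation of cost $\tilde O(d^2)$ that does not depend on $b$, they find $\hat x$ with $\|\hat x-A^{-1}b\|\le\varepsilon$ in time $\tilde O(d+\sqrt{d\kappa})$.*

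*(b) They find $A^{-1}$ and $\Sigma$ to Frobenius error $\varepsilon$, and $\ln\det A$ to additive error $\varepsilon$, in time $\tilde O(d^2)$, including compilation. The same total time therefore suffices for $A^{-1}b$.*

*Couplings, forces and readings need only be accurate to $(dL)^{-C}$, for an absolute constant $C$.*

We next consider protocols that do not re-encode the matrix. A *direct protocol* of fixed duration $t_*$ observes the trajectory of

$$dx=(-c_tAx+u_t)\,dt+\sqrt2\,dW,\qquad 0\le c_t\le1 . \tag{2}$$

The controls $c_t,u_t$ may depend on the past trajectory, on private randomness and on inputs other than $A$. The output may be any function of the same data. The initial law does not depend on $A$, and we require a unique non-exploding solution for every $A$.

We also allow inertia, meaning $dx=v\,dt$ and $M\,dv=(-c_tAx-v+u_t)\,dt+\sqrt2\,dW$ for any $M>0$. For the Lyapunov problem, $\|R\|=1$ and the noise is $\sqrt{2R}\,dW$, as in Ref. [1]. The protocol has *energy at most $\mathcal E$* if

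$$\frac1{t_*}\,\mathbb E\int_0^{t_*}c_t\,x^\top Ax\,dt\le\mathcal E$$

on every input. For direct protocols, the error is the relative residual $\|A\hat x-b\|/\|b\|$ for linear systems, the relative Frobenius error for $A^{-1}$ and $\Sigma$, and the additive error for $\ln\det A$.

**Theorem 2.** *There are overdamped direct protocols without feedback, of energy at most $3d$, that reach error $\varepsilon$ with probability at least $3/4$ in the following times:*

*(a) $O(\kappa\varepsilon^{-2})$ for linear systems;*

*(b) $O(d\kappa\varepsilon^{-2})$ for inverses and Lyapunov equations;*

*(c) $O(a\varepsilon^{-2}+\kappa\ln(2d))$ for log-determinants, given any $a\ge\operatorname{tr}A^{-1}$. In particular, $O(d\kappa\varepsilon^{-2})$ suffices.*

**Theorem 3.** *There are absolute constants $c,d_0,\varepsilon_0>0$ such that the following holds for $d\ge d_0$, $\kappa\ge3$ and $\varepsilon\le\varepsilon_0$. Suppose a direct protocol of energy at most $\mathcal E$ reaches error $\varepsilon$ with probability at least $3/4$ on every input. Then $\mathcal E t_*\ge c\,d\kappa\varepsilon^{-2}$ for linear systems, and $\mathcal E t_*\ge c\,d^2\kappa\varepsilon^{-2}$ for each of the other three problems.*

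| Problem | Aifer et al. [1] | Direct, energy $3d$ (Theorems 2, 3) | Re-encoded (Theorem 1) |
|---|---|---|---|
| Linear system | $O(d\kappa^2\varepsilon^{-2})$; $O(d\kappa^{3/2}\varepsilon^{-2})$ with inertia | $\Theta(\kappa\varepsilon^{-2})$ | $\tilde O(d+\sqrt{d\kappa})$ |
| Inverse | $O(d^2\kappa\varepsilon^{-2})$ | $\Theta(d\kappa\varepsilon^{-2})$ | $\tilde O(d^2)$ |
| Lyapunov equation | $O(d^2\kappa\varepsilon^{-2})$ | $\Theta(d\kappa\varepsilon^{-2})$ | $\tilde O(d^2)$ |
| Log-determinant | $O(d\kappa\ln^3(\kappa)\,\varepsilon^{-2})$ | $\Theta(d\kappa\varepsilon^{-2})$ | $\tilde O(d^2)$ |

**Table I. Running times for positive definite inputs.** The middle columns count device time only. The last column also counts the controller and, except in the first row, compilation. Section IV B compares the normalizations.

We now describe the protocols. Their parameters are collected in the Methods, and the proofs are in the Supplemental Information.

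### B. Multiplying a Matrix by a Vector Exactly

Let $S$ have entries $\pm1$ and let $v$ have entries $0$ or $1$. Then $Sv$ is an integer vector, so an estimate with error below $1/2$ in every coordinate determines it.

To place $S$ in a stable potential, we divide it by a number $s$ of order $\|S\|$. Resolving a displacement $1/s$ against thermal noise takes time of order $s^2$. A general sign matrix can have norm $d$, which gives time $d^2$ and no gain over digital multiplication. A random sign matrix has norm $O(\sqrt d)$, which gives time $d$. Modulo a power of two, every integer matrix is the difference of two uniformly random matrices, so only random sign matrices need to be loaded.

A second difficulty is that the device responds with $K^{-1}f$, whereas we want a product with $K$. We therefore adjust the force until the mean position equals a target $w$. The force that achieves this is $Kw$.

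> **Exact Product Protocol**
>
> The inputs are an integer $d\times d$ matrix $X$ and an integer vector $v$, with entries of magnitude at most $2^B$. Put $P=2B+\lceil\log_2d\rceil+2$ and $Q=2^P$.
>
> 1. *Compilation, once per matrix.* Draw $Z$ with independent uniform entries in $\{0,\dots,Q-1\}$, and set $Z'=(X+Z)\bmod Q$. For $0\le k<P$, let $S_k$ and $S'_k$ hold the $k$th binary digits of $Z$ and $Z'$, with $0$ replaced by $-1$. For each such matrix $S$, store
> $$K_S=I+\frac1s\hat S,\qquad \hat S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$
> 2. Write $v\bmod Q=\sum_{l<P}2^lv_l$ with $v_l\in\{0,1\}^d$.
> 3. For each $S$ and $v_l$, set $w=(0,v_l)$ and $f_0=0$. For $0\le j<N$, take the reading $z_j$ of the run $(K_S,f_j,\tau_1)$ and set
> $$f_{j+1}=f_j+w-z_j.$$
> Round the first $d$ coordinates of $s(f_N-w)$ to integers to obtain $Sv_l$.
> 4. Return the residue of smallest magnitude, modulo $Q$, of
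> $$\sum_{k,l}2^{k+l-1}(S'_kv_l-S_kv_l).$$

For $B=\tilde O(1)$, compilation takes time $\tilde O(d^2)$, and each subsequent product $Xv$ takes time $\tilde O(d)$. Binary fractions are handled by scaling.

### C. Solving Linear Systems

Using these products in Chebyshev iteration would give time $\tilde O(d\sqrt\kappa)$. We do better by also using the relaxation of the device. In the time needed for one exact product, it can roughly solve a system of condition number about $d$. We apply this to $A+\mu I$ with $\mu\approx1/d$, and correct the result with exact residuals.

> **Linear System Protocol**
>
> 1. Store $K=A+\mu I$ as a potential, and compile it for exact products.
> 2. *Shifted solve.* Given $r$, choose a power of two $\rho\ge\|r\|$ and set $f_0=r/\rho$. For $0\le j<J$, take the reading $z_j$ of the run $(K,f_j,\tau_2)$, compute $Kz_j$ exactly, and set
> $$f_{j+1}=2(f_j-Kz_j).$$
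> Return $\rho\sum_{j<J}2^{-j}z_j$ as the value of $K^{-1}r$.
> 3. Starting from $x_{-1}=x_0=0$, perform $O(L/h)$ iterations of
> $$x_{k+1}=K^{-1}\big(b+\mu[x_k+\theta(x_k-x_{k-1})]\big),$$
> evaluating $K^{-1}$ by step 2. Return the last iterate.

### D. Computing Inverses and Solving Lyapunov Equations

One compilation and $d$ exact products multiply two matrices in time $\tilde O(d^2)$. Doubling iterations then reduce the effect of the condition number to a logarithm.

> **Inverse and Lyapunov Protocol**
>
> 1. Set $E_0=I-A$ and $E_{k+1}=E_k^2$. For the inverse, return $\prod_{k<m}(I+E_k)$.
> 2. For the Lyapunov equation, compute $F=(I+A)^{-1}$ by applying step 1 to $(I+A)/2$. Set $C_0=2F-I$ and $\Sigma_0=4FRF$. Iterate
> $$\Sigma_{k+1}=\Sigma_k+C_k\Sigma_kC_k,\qquad C_{k+1}=C_k^2,$$
> and return $\Sigma_m$.

### E. Computing the Determinant

The factors $I+E_k$ have spectra in $[1,2]$, so their logarithms have rapidly convergent series.

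> **Determinant Protocol**
>
> 1. For $k<m$, compute $E_k$ as above and set $Y_k=(2E_k-I)/3$.
> 2. Return, as the estimate of $\ln\det A$,
> $$-md\ln\tfrac32+\sum_{k<m}\sum_{j=1}^{J}\frac{\operatorname{tr}[(-Y_k)^j]}{j}.$$

The direct protocol of Theorem 2(c) works differently. It holds $A$ fixed, applies no force, and records the mean square displacement

$$D(u)=\frac1\tau\int_{t_0}^{t_0+\tau}\|x(t+u)-x(t)\|^2\,dt .$$

Its estimate of $\ln\det A$ is

$$\hat\ell=-\int_{u_0}^{u_1}\frac{D(u)-2d(1-e^{-u})}{2u^2}\,du. \tag{3}$$

This uses only second moments of one equilibrium trajectory. It needs no work measurement, although it does need time-lagged observations.

## III. Discussion

Theorems 2 and 3 show that the $\varepsilon^{-2}$ law and the linear dependence on $\kappa$ are unavoidable for direct protocols, even with feedback or inertia. Theorem 1 removes both at the same order of energy. Its protocols read the digits of $A$ and ask the device questions with integer answers, so that rounding can remove the thermal noise completely.

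For inverses and Lyapunov equations, the total time $\tilde O(d^2)$ is optimal up to logarithms, since a sequential controller must write the output. It is also below the time $d^{9/4+o(1)}$ recently announced for digital matrix multiplication [15]. As in Ref. [1], this compares a device having $\Theta(d^2)$ couplings with a sequential processor, and it implies nothing about the matrix multiplication exponent.

The results are asymptotic, and we have not optimized the constants or the powers of $L$. Our energy bounds concern the oscillators and exclude the converters, integrators and controller. We do not know whether the term $\sqrt{d\kappa}$ can be reduced.

## IV. Methods

### A. Timing Parameters

Each random event in the proof of Theorem 1 is allowed failure probability $\delta$. There are at most $(d+\sqrt\kappa)L^{O(1)}$ such events, so a choice with $\ln(1/\delta)=O(L)$ makes the total failure probability at most $\eta$.

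Let $s$ be the least power of two with $s\ge24\sqrt{d+\ln(1/\delta)}$. The Exact Product Protocol uses

$$N=\big\lceil\log_3(8s\sqrt{2d})\big\rceil,\qquad \tau_1=1024\,s^2\ln(4dN/\delta).$$

All readings are binary fractions within Euclidean distance $\nu=1/(24s)$ of $\bar x$. The reading error is otherwise arbitrary.

The Linear System Protocol uses

$$\mu=2^{-\lceil\log_2d\rceil},\qquad \tau_2=128\,d\ln(2d/\delta),\qquad \theta=\frac{1-h}{1+h},$$

where $h$ is the largest power of two with $h^2\le1/(1+\kappa\mu)$. Thus $1/(2d)<\mu\le1/d$ and $1/h\le2\sqrt{1+\kappa/d}$. The counts $m$ and $J$ are $O(L)$.

### B. Energy-Time Tradeoff

The linear-system bound of Ref. [1] in Table I refers to a force of unit length. At that amplitude, Lemma 1 gives time $O(\kappa\ln(1/\varepsilon)+d\varepsilon^{-2})$. Theorem 2(a) instead scales the force so that $f^\top A^{-1}f\le d$ on every input. With this scaling, the overdamped formula of Ref. [1] gives $O(\kappa^3\varepsilon^{-2})$.

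Ref. [1] also states an energy-time tradeoff of order $d\kappa^2\varepsilon^{-2}$. It is derived from a sufficient integration time, so it is not a necessary condition. By Theorems 2 and 3, the smallest worst-case product for direct linear solvers is $\Theta(d\kappa\varepsilon^{-2})$.

The inversion protocol of Ref. [1] is stated for relative Frobenius error, which we adopt. Its derivation controls the larger ratio of the Frobenius error to the spectral norm. Theorem 2(b) is the same variance calculation carried out in the Frobenius norm, and the new content there is its optimality. The absolute error in Theorem 1(b) is stronger than either measure.

### C. Assumptions

Theorem 1 takes the following idealizations from Ref. [1].

- The device obeys Eq. (1), and analog integrators form its time averages.
- Switching between stored potentials is instantaneous.
- Each run starts in the reference equilibrium $\mathcal N(0,I)$, independently of the past.

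The controller has random bits and is charged for every bit it reads, computes or sends. Storing a coupling matrix costs $\tilde O(d^2)$, and setting a force or collecting a reading costs $\tilde O(d)$. Each protocol stores $\tilde O(1)$ coupling matrices.

Ref. [1] also assumes that potentials are realized with unlimited accuracy. We first prove Theorem 1 under that assumption and remove it in Appendix E. There we also show that the repeated initializations can be realized by waiting.

## References

1. M. Aifer, K. Donatella, M. H. Gordon, S. Duffield, T. Ahle, D. Simpson, G. Crooks and P. J. Coles, "Thermodynamic linear algebra," arXiv:2308.05660.
2. M. Moroder, F. C. Binder and J. Goold, "Digitally optimized initializations for fast thermodynamic computing," arXiv:2603.24183.
3. P. Basak, S. Whitelam and J. Bechhoefer, "Adding noise and scaling forces to speed up the Langevin clock," arXiv:2603.03620.
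4. A. Rolandi et al., "Energy-time-accuracy tradeoffs in thermodynamic computing," arXiv:2601.04358.
5. G. Valiant, "Matrix multiplication in quadratic time and energy? Towards a fine-grained energy-centric Church-Turing thesis," arXiv:2311.16342.
6. M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," J. Comput. Syst. Sci. **47**, 549 (1993).
7. M. Le Gallo et al., "Mixed-precision in-memory computing," Nat. Electron. **1**, 246 (2018).
8. P. Mannocci, G. Larelli, M. Bonomi and D. Ielmini, "Achieving high precision in analog in-memory computing systems," npj Unconv. Comput., doi:10.1038/s44335-025-00044-2.
9. S. Shah et al., "Hybrid analog-digital approximate inverse preconditioning for Krylov methods," arXiv:2606.17227.
10. O. Güler, "New proximal point algorithms for convex minimization," SIAM J. Optim. **2**, 649 (1992).
11. G. Schulz, "Iterative Berechnung der reziproken Matrix," Z. Angew. Math. Mech. **13**, 57 (1933).
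12. R. A. Smith, "Matrix equation $XA+BX=C$," SIAM J. Appl. Math. **16**, 198 (1968).
13. M. Simchowitz et al., "Learning without mixing: Towards a sharp analysis of linear system identification," arXiv:1802.08334.
14. A. Wagenmaker and K. Jamieson, "Active learning for identification of linear dynamical systems," arXiv:2002.00495.
15. OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math (2026).
16. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chapter 4.
17. R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. (Springer, 2001), Chapter 7.

---

# Supplemental Information

Appendices A–E prove Theorem 1. Appendix F proves Theorem 2, and Appendix G proves Theorem 3.

## Appendix A: Analysis of a Single Run

**Lemma 1.** *Suppose $\mu I\preceq K\preceq2I$ for some $\mu>0$. Then a run $(K,f,\tau)$ satisfies*

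$$K\bar x=f+\zeta+g,\qquad \|\zeta\|\le e^{-\mu\tau}\|f\| .$$

*Here $\zeta$ is determined by $K,f,\tau$, and $g$ is a centered Gaussian vector that does not depend on $f$ and has covariance at most $(4/\tau)I$. Moreover, $\mathbb E\,x^\top Kx\le f^\top K^{-1}f+2n$ at all times.*

*Proof.* By linearity,

$$x(t)=(I-e^{-Kt})K^{-1}f+y(t),$$

where $y$ solves Eq. (1) with $f=0$ and $y(0)=x(0)$. Put $\zeta=-\tau^{-1}\int_\tau^{2\tau}e^{-Kt}f\,dt$ and $g=K\bar y$. The bound on $\zeta$ is immediate.

In an eigenbasis of $K$, the coordinates of $y$ are independent centered Gaussian processes. The coordinate with eigenvalue $\lambda\le2$ has variance

$$e^{-2\lambda t}+\frac{1-e^{-2\lambda t}}{\lambda}\le\frac2\lambda .$$

This gives the energy bound. Its covariance at times $t,t'$ is at most $(2/\lambda)e^{-\lambda|t-t'|}$, so its time average has variance at most $4/(\lambda^2\tau)$. Multiplying by $\lambda^2$ gives the claim about $g$. ∎

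## Appendix B: Analysis of the Exact Product Protocol

### 1. Norms of the digit matrices

We record a standard estimate with explicit constants.

**Lemma 2.** *If $S$ is uniform in $\{\pm1\}^{d\times d}$ and $\ell>0$, then $\Pr(\|S\|>6\sqrt{d+\ell})\le e^{-\ell}$.*

*Proof.* The unit sphere has a $1/4$-net of size at most $9^d$, and $\|S\|\le2\max u^\top Su'$, where $u,u'$ range over the net [16]. For fixed unit vectors, Hoeffding's inequality gives $\Pr(u^\top Su'>t/2)\le e^{-t^2/8}$. The probability in question is therefore at most $9^{2d}e^{-9(d+\ell)/2}$. This is at most $e^{-\ell}$ because $2\ln9<9/2$. ∎

### 2. Balancing the force

**Lemma 3.** *If $\|S\|\le s/4$, then with probability at least $1-\delta$, step 3 returns $Sv_l$ and all its runs are admissible.*

*Proof.* Write $K=K_S$ and $n=2d$, so that $\sqrt n\le s/16$. The spectrum of $K$ lies in $[3/4,5/4]$. Hence $\Gamma=I-K^{-1}$ satisfies $\|\Gamma\|\le1/3$, and $\|Kw\|\le\frac54\sqrt d\le\sqrt n$.

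By Lemma 1,

$$z_j=K^{-1}(f_j+\zeta_j+g_j)+r_j,\qquad\|r_j\|\le\nu .$$

The vector $g_j$ depends only on the initial state and noise of run $j$. The $g_j$ are therefore independent, even though the forces are chosen adaptively. The error $e_j=f_j-Kw$ obeys

$$e_{j+1}=\Gamma e_j-K^{-1}g_j-(K^{-1}\zeta_j+r_j).$$

Split it as $e_j=p_j+q_j$, where $p_0=0$, $q_0=-Kw$, and

$$p_{j+1}=\Gamma p_j-K^{-1}g_j,\qquad q_{j+1}=\Gamma q_j-K^{-1}\zeta_j-r_j .$$

Each $p_j$ is centered Gaussian, with covariance at most

$$\sum_{i\ge0}9^{-i}\cdot\frac{16}9\cdot\frac4{\tau_1}I=\frac8{\tau_1}I .$$

A given coordinate exceeds $1/(8s)$ in magnitude with probability at most $2e^{-\tau_1/(1024s^2)}=\delta/(nN)$. So, with probability at least $1-\delta$,

$$\|p_j\|_\infty\le\frac1{8s}\qquad\text{for all }j\le N .$$

On this event we prove by induction that

$$\|q_j\|\le3^{-j}\sqrt n+\frac1{8s},\qquad \|f_j\|\le3\sqrt n . \tag{B1}$$

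The first inequality holds at $j=0$. It implies the second, because $f_j=Kw+p_j+q_j$. The second, with $\tau_1\ge8s^2$, gives

$$\|K^{-1}\zeta_j\|\le4\sqrt n\,e^{-3\tau_1/4}\le\frac{s}{3\tau_1}\le\frac1{24s}.$$

Thus $\|q_{j+1}\|\le\|q_j\|/3+1/(12s)$, which is the first inequality at $j+1$.

By the choice of $N$, we have $\|e_N\|_\infty\le3/(8s)$. Since

$$s(f_N-w)=\hat Sw+se_N=(Sv_l,0)+se_N,$$

rounding returns $Sv_l$. Finally, (B1) gives $f_j^\top K^{-1}f_j\le12n=24d$. ∎

### 3. Correctness and cost

Each of $Z$ and $Z'$ is uniform modulo $Q$, whatever $X$ is. Each of the $2P$ sign matrices is therefore uniform, and by Lemma 2 it has norm at most $s/4$ except with probability $\delta$. The union bound does not require independence between $Z$ and $Z'$.

Fix masks for which all these norm bounds hold. Lemma 3 then applies to every input vector, including one chosen from earlier results, because each run has fresh noise.

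By the definition of the digits,

$$\sum_{k<P}2^{k-1}(S'_k-S_k)=Z'-Z\equiv X\pmod Q .$$

The integer vector in step 4 is thus congruent to $Xv$. Since $\|Xv\|_\infty\le d\,2^{2B}<Q/2$, the output equals $Xv$.

A product uses $2P^2N$ runs, each of duration $\tilde O(d)$ and each accompanied by $O(d)$ scalar operations. For $B=\tilde O(1)$, its total cost is $\tilde O(d)$, and compilation costs $\tilde O(d^2)$.

## Appendix C: Analysis of the Linear System Protocol

### 1. The shifted solve

Here $\mu I\preceq K\preceq2I$. Suppose $\|f_j\|\le1$. Then $f_j^\top K^{-1}f_j\le2d$, so the run is admissible.

In Lemma 1 we have $\|\zeta\|\le e^{-\mu\tau_2}\le1/8$. Except with probability $2d\,e^{-\tau_2/(128d)}=\delta$, every coordinate of $g$ has magnitude at most $1/(4\sqrt d)$. In that case,

$$\|f_j-Kz_j\|\le\frac18+\frac14+2\nu\le\frac12 ,$$

so $\|f_{j+1}\|\le1$. By induction, this holds throughout the solve.

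The relation $Kz_j=f_j-f_{j+1}/2$ telescopes to

$$K\sum_{j<J}2^{-j}z_j=f_0-2^{-J}f_J .$$

The output is therefore within $\rho\,2^{-J}/\mu$ of $K^{-1}r$. If $\|r\|\le2^{O(L)}$, any prescribed accuracy $2^{-O(L)}$ is reached with $J=O(L)$, in time $\tilde O(d)$.

### 2. The outer iteration

Let $G=\mu K^{-1}$ and $e_k=x_k-A^{-1}b$. Then

$$e_{k+1}=G\big[(1+\theta)e_k-\theta e_{k-1}\big]+\xi_k ,$$

where $\xi_k$ collects the error of the shifted solve and the errors from rounding its input and output to $O(L)$ digits. We choose these accuracies so that $\|\xi_k\|\le\varepsilon h^2/2$.

Define $H_0=0$, $H_1=I$ and $H_{k+1}=G[(1+\theta)H_k-\theta H_{k-1}]$. Induction gives

$$e_k=H_{k+1}e_0-\theta GH_ke_{-1}+\sum_{j<k}H_{k-j}\xi_j . \tag{C1}$$

Every eigenvalue $\gamma$ of $G$ satisfies

$$0<\gamma\le1-\frac1{1+\kappa\mu}\le1-h^2=\frac{4\theta}{(1+\theta)^2}.$$

The polynomial $z^2-\gamma(1+\theta)z+\gamma\theta$ therefore has nonpositive discriminant, and its roots $z_\pm$ have modulus $\sqrt{\gamma\theta}\le1-h$. The corresponding eigenvalue of $H_k$ is $\sum_{i<k}z_+^iz_-^{k-1-i}$. Since $H_k$ is symmetric,

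$$\|H_k\|\le k(1-h)^{k-1},\qquad \sum_{k\ge1}\|H_k\|\le h^{-2}.$$

We have $\|e_0\|=\|e_{-1}\|\le\kappa$, so (C1) yields, for $k\ge1$,

$$\|e_k\|\le3\kappa k(1-h)^{k-1}+\frac\varepsilon2 .$$

Because $k(1-h)^{k-1}\le1/h$, all iterates have norm $O(\kappa/h)$. This justifies, inductively, the use of $O(L)$ digits and of $J=O(L)$. After $O(L/h)$ iterations the error is at most $\varepsilon$. The total time is

$$\tilde O(d/h)=\tilde O(d+\sqrt{d\kappa}),$$

which proves Theorem 1(a).

## Appendix D: Inverse, Lyapunov Equation and Determinant

### 1. Truncation errors

Choose $m=O(L)$ so that $\xi=(1-1/\kappa)^{2^m}\le\varepsilon/(8d\kappa)$.

*Inverse.* We have $0\preceq E_k\preceq I$, $\|E_m\|\le\xi$, and

$$A\prod_{k<m}(I+E_k)=I-E_m . \tag{D1}$$

The product differs from $A^{-1}$ by at most $\sqrt d\,\kappa\xi\le\varepsilon/8$ in Frobenius norm. All partial products have norm at most $\kappa$.

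*Determinant.* Equation (D1) gives

$$\ln\det A=\ln\det(I-E_m)-\sum_{k<m}\operatorname{tr}\ln(I+E_k).$$

The first term has magnitude at most $2d\xi\le\varepsilon/8$. Also $I+E_k=\frac32(I+Y_k)$ with $\|Y_k\|\le1/3$. Truncating each series for $\ln(I+Y_k)$ after $J$ terms causes total error at most $md\,3^{-J}$. This is at most $\varepsilon/8$ for a suitable $J=O(L)$, and the result is the formula in the protocol.

*Lyapunov equation.* We have $C_0=(I-A)F$, so $\|C_0\|\le1-1/\kappa$ and

$$\Sigma-C_0\Sigma C_0=F\big[(I+A)\Sigma(I+A)-(I-A)\Sigma(I-A)\big]F=4FRF .$$

Induction gives $\Sigma_k=\Sigma-C_k\Sigma C_k$. The representation $\Sigma=2\int_0^\infty e^{-At}Re^{-At}dt$ shows that $\|\Sigma\|\le\kappa$. Hence $\|\Sigma_m-\Sigma\|_F\le\sqrt d\,\kappa\xi^2\le\varepsilon/8$.

### 2. Rounding errors and cost

Apart from traces and scalar sums, each computation has $O(L^2)$ steps. A step is either a product of two earlier matrices, or a linear combination of two with coefficients of magnitude at most $4$. All exact intermediate matrices have norm at most $\Lambda=4\kappa$.

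We evaluate each product by the Exact Product Protocol, with a fresh mask. After every step we round the entries to $B$ fractional digits, which adds at most $\epsilon_*=d\,2^{-B}$ in spectral norm. For the Lyapunov equation, we treat $F$ as an input known to within $\epsilon_*$.

Let $\Delta_j$ be the largest error after $j$ steps. Then $\Delta_0\le\epsilon_*$ and, as long as $\Delta_j\le1$,

$$\Delta_{j+1}\le(2\Lambda+1)\Delta_j+\epsilon_* .$$

Hence $\Delta_j\le(3\Lambda)^j\epsilon_*$. A choice $B=O(L^3)$ makes the final rounding error, in Frobenius norm or in the sum of traces, at most $\varepsilon/2$.

Computing $F$ to within $\epsilon_*$ is an inversion with condition number at most $2$ and with $\log(1/\epsilon_*)=O(L^3)$. It too takes $\tilde O(1)$ steps on numbers of $\tilde O(1)$ digits. Every step costs $\tilde O(d^2)$, which proves Theorem 1(b).

## Appendix E: Imperfect Hardware and Resets

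### 1. Finite accuracy

Every run above has $K\succeq\mu_0I$ with $\mu_0=1/(2d)$. Suppose the hardware realizes a symmetric $K'$ and a force $f'$ with

$$\|K'-K\|\le\nu',\qquad\|f'-f\|\le\nu',\qquad\nu'\le\mu_0/2 .$$

Drive the actual trajectory $x'$ and the ideal trajectory $x$ with the same noise and initial state. Then

$$\frac{d}{dt}(x'-x)=-K'(x'-x)+(K-K')x+f'-f .$$

Since $K'\succeq(\mu_0/2)I$, variation of constants gives

$$\int_0^{2\tau}\|x'-x\|\,dt\le\frac{2\nu'}{\mu_0}\int_0^{2\tau}(\|x\|+1)\,dt . \tag{E1}$$

In the notation of Lemma 1, $\|x\|\le\|K^{-1}f\|+\|y\|$, and admissibility gives $\|K^{-1}f\|=O(d)$. The covariance of $y(t)$ is at most $(2/\mu_0)I$, so $\mathbb E\exp(\mu_0\|y(t)\|^2/8)\le2^{n/2}$. By Jensen's and Markov's inequalities,

$$\frac1{2\tau}\int_0^{2\tau}\|y\|^2dt\le\frac8{\mu_0}\big(n+\ln(1/\delta)\big)$$

except with probability $\delta$.

By (E1), the time average then changes by at most $\nu'(dL)^{O(1)}$. For $\nu'=(dL)^{-C}$ with $C$ large enough, this change and the error of the converter together are at most $\nu$. Appendices B and C allow arbitrary reading errors of that size, so their inductions apply unchanged.

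### 2. Resets

Suppose a run ends at $x_{\rm end}$, and the potential $\|x\|^2/2$ is then held for a time $t\ge1$. Conditional on the past, the state has law $\mathcal N(e^{-t}x_{\rm end},(1-e^{-2t})I)$. Its relative entropy with respect to $\mathcal N(0,I)$ is at most $e^{-2t}(\|x_{\rm end}\|^2+n)$.

After an admissible run, $\mathbb E\|x_{\rm end}\|^2=O(d^2)$. By Pinsker's inequality, a wait of $t=O(L)$ lets us couple the state to an independent reference sample, except with probability $\delta$. Charging this wait to every run does not change the time bounds. This completes the proof of Theorem 1. ∎

## Appendix F: Upper Bounds for Direct Protocols

### 1. Linear systems

Perform one run with $K=A$ and $f=\sqrt{d/\kappa}\;b/\|b\|$, and return $\hat x=\|b\|\sqrt{\kappa/d}\;\bar x$. Since $f^\top A^{-1}f\le d$, Lemma 1 bounds the energy by $3d$. It also gives

$$\mathbb E\,\frac{\|A\hat x-b\|^2}{\|b\|^2}\le e^{-2\tau/\kappa}+\frac{4\kappa}\tau\le\frac{5\kappa}\tau .$$

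By Markov's inequality, $\tau=20\kappa\varepsilon^{-2}$ suffices.

### 2. Inverses and Lyapunov equations

Inversion is the case $R=I$. Let $dx=-Ax\,dt+\sqrt{2R}\,dW$ with $x(0)\sim\mathcal N(0,I)$, and return the average of $xx^\top$ over $[t_0,t_0+\tau]$. The covariance of $x(t)$ is at most $I+\Sigma$, and $\operatorname{tr}(A\Sigma)=\operatorname{tr}R\le d$. The energy is therefore at most $2d$.

Let $y$ be a stationary solution driven by the same noise, with $y(0)$ independent of $x(0)$. Its covariance at lag $t\ge0$ is $G(t)=e^{-At}\Sigma$. The Gaussian fourth-moment formula gives

$$\mathbb E\big\|\overline{yy^\top}-\Sigma\big\|_F^2=\frac1{\tau^2}\iint\big[(\operatorname{tr}G)^2+\operatorname{tr}(G^2)\big](|t-t'|)\,dt\,dt'\le\frac{(d+1)\kappa}{\tau}\|\Sigma\|_F^2 .$$

Here we bounded the integrand by $(d+1)\|G\|_F^2\le(d+1)e^{-2|t-t'|/\kappa}\|\Sigma\|_F^2$.

The Lyapunov equation implies $\|\Sigma\|\ge\|R\|=1$. Since $x-y=e^{-At}(x(0)-y(0))$, the Cauchy–Schwarz inequality gives

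$$\mathbb E\|xx^\top-yy^\top\|_F\le3e^{-t/\kappa}(d+\operatorname{tr}\Sigma)\le6d\,e^{-t/\kappa}\|\Sigma\|_F .$$

Take $t_0=\kappa\ln(48d/\varepsilon)$ and $\tau=64(d+1)\kappa\varepsilon^{-2}$. The expected relative error is at most $\varepsilon/8+\varepsilon/8$, and Markov's inequality proves part (b).

### 3. Log-determinants

In Eq. (3), start from $\mathcal N(0,I)$ and take

$$u_0=\frac{\varepsilon}{2d},\qquad u_1=\frac{4a}{\varepsilon},\qquad \tau=\frac{2304\,a}{\varepsilon^2},\qquad t_0=\kappa\ln(2d).$$

The duration is $t_0+\tau+u_1$, and the energy is at most $2d$ by Lemma 1. Assume first that $x$ is stationary. Its eigenmodes are independent, and a mode with eigenvalue $\lambda\le1$ has covariance $e^{-\lambda|t|}/\lambda$ at lag $t$.

*Bias.* This mode contributes $-\int_{u_0}^{u_1}\phi_\lambda(u)\,du$ to $\mathbb E\hat\ell$, where

$$\phi_\lambda(u)=\frac1{u^2}\int_0^u(e^{-\lambda v}-e^{-v})\,dv .$$

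Exchanging the order of integration and applying Frullani's formula gives

$$\int_0^\infty\phi_\lambda(u)\,du=\int_0^\infty\frac{e^{-\lambda v}-e^{-v}}v\,dv=-\ln\lambda .$$

Also $0\le\phi_\lambda(u)\le\min\{1/2,\,1/(\lambda u^2)\}$. Summing over the modes,

$$|\mathbb E\hat\ell-\ln\det A|\le\frac{d\,u_0}2+\frac a{u_1}=\frac\varepsilon2 .$$

*Variance.* The increment of the mode over lag $u$ is a stationary Gaussian process with spectral density $8\sin^2(\omega u/2)/(\lambda^2+\omega^2)$. Let $r_u(t)$ be its covariance. Parseval's identity gives

$$\int_{\mathbb R}r_u(t)^2dt=\frac{32}\pi\int_{\mathbb R}\frac{\sin^4(\omega u/2)}{(\lambda^2+\omega^2)^2}\,d\omega\le16\min\{u,1/\lambda\}^3 .$$

For the last step we used $\int_{\mathbb R}\omega^{-4}\sin^4(\omega u/2)\,d\omega=\pi u^3/12$ and $\int_{\mathbb R}(\lambda^2+\omega^2)^{-2}d\omega=\pi/(2\lambda^3)$.

The squared increment has covariance $2r_u(t)^2$. The mode's contribution to $D(u)$ thus has variance at most $32\min\{u,1/\lambda\}^3/\tau$. By Minkowski's inequality, its contribution to $\hat\ell$ has standard deviation at most

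$$\sqrt{\frac8\tau}\int_0^\infty\frac{\min\{u,1/\lambda\}^{3/2}}{u^2}\,du=3\sqrt{\frac8{\lambda\tau}} .$$

Independence of the modes gives $\operatorname{Var}\hat\ell\le72a/\tau$. By Chebyshev's inequality, $|\hat\ell-\mathbb E\hat\ell|>\varepsilon/2$ has probability at most $1/8$.

*Initial condition.* At time $t_0$, the actual variance of the mode is $(1-\alpha_\lambda)/\lambda$, with $0\le\alpha_\lambda\le e^{-2t_0/\kappa}=(2d)^{-2}$. The relative entropy with respect to equilibrium is

$$\frac12\sum_\lambda\big[-\alpha_\lambda-\ln(1-\alpha_\lambda)\big]\le\frac12\sum_\lambda\alpha_\lambda^2\le\frac1{32}.$$

By Pinsker's inequality, the subsequent trajectory is within total variation $1/8$ of a stationary one. The total failure probability is at most $1/4$, which proves Theorem 2. ∎

## Appendix G: Lower Bounds for Direct Protocols

### 1. Information in the trajectory

In this appendix let $m=\lfloor(d-1)/2\rfloor$. For a symmetric $2m\times2m$ matrix $H$ with $\|H\|\le1/2$, put

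$$A_H=\frac2\kappa(I+H)\oplus I_{d-2m}.$$

Since $\kappa\ge3$, we have $\kappa^{-1}I\preceq A_H\preceq I$ and $\|A_H\|=1$. Let $\mathbb P_H$ be the joint law of the trajectory and the private randomness on input $A_H$.

We use the following consequence of Girsanov's theorem [17]. Suppose two well-posed equations have the same initial law and the same noise $\sqrt2\,dW$. Suppose their forces differ by $\Delta_t$, with $\int\|\Delta_t\|^2dt$ finite almost surely under both laws. Then the relative entropy of the first law with respect to the second is $\frac14\mathbb E\int\|\Delta_t\|^2dt$, with the expectation taken under the first.

Along a given trajectory, the controls are the same for all $H$. The force difference is therefore $c_t(A_H-A_0)x$ up to sign, with or without inertia, and it is square integrable because paths are continuous. Using $c_t^2\le c_t$ and $\|x\|^2\le\kappa\,x^\top A_Hx$, we obtain

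$$D_{\rm KL}(\mathbb P_H\,\|\,\mathbb P_0)\le\frac{\|H\|^2}{\kappa^2}\,\mathbb E_H\int_0^{t_*}c_t^2\|x\|^2dt\le\frac{\|H\|^2\,\mathcal Et_*}{\kappa}. \tag{G1}$$

Suppose the output identifies, with probability at least $3/4$, each of $\mathcal M$ matrices $H$ of norm at most $\rho$. For a uniform choice among them, the mutual information between $H$ and the observations is at most the average of the left side of (G1). Fano's inequality gives

$$\mathcal Et_*\ge\frac\kappa{\rho^2}\Big(\frac34\ln\mathcal M-\ln2\Big). \tag{G2}$$

We also need a packing bound. By Hoeffding's inequality, a Hamming ball of radius $k/4$ occupies at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. By greedy selection, every subset of density at least $1/2$ therefore contains at least $\frac12e^{k/8}$ points that differ pairwise in at least $k/4$ coordinates.

Below we take $\varepsilon_0=1/220$, which ensures $\rho\le1/2$, and we take $d_0$ sufficiently large.

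### 2. Linear systems

Let $b$ be the first coordinate vector. The packing bound gives at least $\frac12e^{m/8}$ unit vectors $v$ at pairwise distance at least $1$, supported on coordinates $m+1,\dots,2m$ with entries $\pm m^{-1/2}$.

For $H=\rho(bv^\top+vb^\top)$ we have $\|H\|=\rho$ and

$$A_H^{-1}b=\frac{\kappa\,(b-\rho v)}{2(1-\rho^2)} .$$

These solutions are at least $\kappa\rho/2$ apart. A residual of at most $\varepsilon$ places $\hat x$ within $\kappa\varepsilon$ of the true solution. With $\rho=5\varepsilon$, a successful output identifies $v$, and (G2) gives $\mathcal Et_*\ge c\,d\kappa\varepsilon^{-2}$.

### 3. Inverses and Lyapunov equations

By Lemma 2 with $\ell=1$, at least half of all $m\times m$ sign matrices have norm at most $6\sqrt{m+1}$. Choose at least $\frac12e^{m^2/8}$ of them that differ pairwise in at least $m^2/4$ entries, and put

$$H=\frac{\rho\,\hat S}{6\sqrt{m+1}} .$$

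Then $\|H\|\le\rho$, and distinct choices satisfy $\|H-H'\|_F\ge\rho\sqrt m/6$. The identity

$$H'-H=(I+H)\big[(I+H)^{-1}-(I+H')^{-1}\big](I+H')$$

gives

$$\|A_H^{-1}-A_{H'}^{-1}\|_F\ge\frac\kappa2\cdot\frac49\,\|H-H'\|_F\ge\frac{\kappa\rho\sqrt m}{27}.$$

The permitted error is at most $\varepsilon\kappa\sqrt d\le2\varepsilon\kappa\sqrt m$. With $\rho=110\varepsilon$, a successful output identifies $H$, and (G2) gives $\mathcal Et_*\ge c\,d^2\kappa\varepsilon^{-2}$. Taking $R=I$ gives the same bound for Lyapunov equations.

### 4. Log-determinants

Compare $H=0$ with $H=\rho I$, where $\rho=2\varepsilon/m$. The log-determinants differ by

$$2m\ln(1+\rho)\ge\frac{4m\rho}3>2\varepsilon .$$

A successful protocol distinguishes the two inputs, so their laws are at total variation distance at least $1/2$. By Pinsker's inequality, the left side of (G1) is at least $1/2$. Therefore

$$\mathcal Et_*\ge\frac{\kappa m^2}{8\varepsilon^2},$$

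which completes the proof of Theorem 3. ∎
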